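\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\dfn}[1]{\emph{#1}}

\begin{document}

\title[Large Minary Systems Preserve Uncertainty]{Large Diverse Minary Systems Preserve Uncertainty at Every Admissible Step Size Except One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Minary primitive of Connor and Defant was designed to preserve uncertainty. Its memory is driven by finitely many affine maps, so its stationary law could nevertheless collapse onto a fractal. We show that this does not happen in large systems. Fix the number of perspectives, the number $k\geq2$ of active dimensions, and any step size $\alpha\in(0,2/3)$ other than $1/2$. If the number $m$ of semantic dimensions is sufficiently large, then for every uniformly nondegenerate competency matrix, the stationary law has a density on the natural state space. At $\alpha=1/2$ it does not. The step size need not be small, and no parameter is assumed to be generic or algebraic. For arbitrary competencies of doubly centered rank $r\geq1$, we obtain a density whenever $m\geq2k+8$ and $\alpha\leq c_0/(kr)$, where $c_0>0$ is an absolute constant. In both cases, the memory retains exactly the same amount of information about each past activation, given the later ones, regardless of its age.
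\end{abstract}

\maketitle

\section{Introduction}

A system that keeps averaging new events into its state has two ways to lose its uncertainty. It can converge to a point, or it can keep moving inside a set of volume zero. Convergence in distribution rules out neither outcome.

Connor and Defant \cite{CD} introduced Minary as a candidate for an autopoietic computational primitive in the sense of Maturana and Varela \cite{MV}. Their guiding claims are that Minary preserves uncertainty and information and that its feedback does not lead to collapse. They prove that its memory converges in distribution, and they compute the limiting mean. These results leave the guiding claims open. In fact, the cancellation of the input signals, which makes Minary organizationally closed, removes the only continuous randomness in the model. What remains is a finite family of volume-contracting affine maps, which is the usual way to build a fractal.

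We prove that the stationary memory has a density in two regimes. The first, which is our main result (Theorem~\ref{thm:main}), allows every step size in $(0,2/3)$ except $1/2$. It requires many semantic dimensions and uniformly nondegenerate competencies. The second (Theorem~\ref{thm:small}) allows arbitrary competencies, and it requires a small step size whose bound does not depend on the number of dimensions. Both require $k\geq2$ active dimensions out of at least $2k+8$. An exact conservation law for information follows.

The proof has three parts. First, the eigenvalues $1$, $1-\alpha$, $1-2\alpha$ of a Minary update form an arithmetic progression. Because of this coincidence, certain short products of updates and their inverses are exactly elementary matrices. Second, a rigidity argument shows that the stationary law has a density as soon as some piece of it is nearly invariant under those matrices. Third, we find such a piece. This is the delicate step when $\alpha$ is not small, since the law is then far from invariant under a single update. We show that the few dimensions touched by an update already account for almost all of the information that the update can leave behind. As a result, the law transforms locally like a smooth product measure.

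\section{Definitions}

\subsection{Preservation of Uncertainty} The stationary memory satisfies some linear constraints inherited from the competencies. These cut out an affine space $\mathcal A$, described in Section~\ref{sec:formalism}. We say that the system \dfn{preserves uncertainty} if its stationary law is absolutely continuous on $\mathcal A$. We say that it \dfn{collapses} if this law is singular.

\subsection{Information and Distance} We write $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for relative entropy, both in nats. The image of a measure $\nu$ under a map $F$ is $F\nu$. The total variation norm $\norm{\cdot}$ is normalized so that mutually singular probability measures are at distance $2$.

\section{Related Works}

\subsection{Bernoulli Convolutions} A scalar exponential moving average of fair coin flips is a Bernoulli convolution. Solomyak \cite{Solomyak} proved that it has a density for almost every contraction ratio in $(1/2,1)$. Erd\H{o}s \cite{Erdos} found singular examples at reciprocals of Pisot numbers, and a recent preprint \cite{OpenAI} reports further ones. Varj\'u \cite{Varju} and Kittle and Kogler \cite{KK1,KK2} obtain densities for algebraic ratios that are close to $1$ in terms of their arithmetic complexity.

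\subsection{Noncommuting Maps} Jordan, Pollicott, and Simon \cite{JPS} treat self-affine measures with typical translations. Lindenstrauss and Varj\'u \cite{LV} treat self-similar measures whose rotations have a spectral gap and whose ratios are close to $1$. Bourgain \cite{Bourgain} and Boutonnet, Ioana, and Salehi Golsefidy \cite{BISG} work with spectral gaps for algebraic matrices near the identity. Paik and Shmalo \cite{PS} announce a sharp entropy criterion on the projective line under exponential separation.

\subsection{Rigidity and Mean-Field Limits} Several of our tools adapt known ideas. Lemma~\ref{lem:rigid} is a variant of the relative property (T) arguments of Burger \cite{Burger}, Shalom \cite{Shalom}, and Kassabov \cite{Kassabov}; unlike them, we must work without the elementary matrices with entry $1$. The link between property (T) and the entropy of stationary measures is due to Nevo \cite{Nevo}. The maximal subspace argument in Lemma~\ref{lem:zeroone} follows Furstenberg \cite{Furstenberg}. Section~\ref{sec:large} uses propagation of chaos \cite{Kac,Sznitman} and a Fourier argument familiar from the theory of smoothing transforms \cite{Liu}.

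\subsection{The Remaining Gap} The density results above rely on a typical parameter, on a separation or spectral gap hypothesis, or on weak contraction. Our main theorem assumes none of these. It uses the large number of interacting dimensions instead.

\section{Mathematical Formalism}\label{sec:formalism}

We follow \cite{CD}. There are $n$ perspectives, $m$ semantic dimensions, a competency matrix $C\in[0,1]^{n\times m}$, and a step size $\alpha\in(0,2/3)$. The active sets $S^{(1)},S^{(2)},\ldots$ are independent uniformly random $k$-element subsets of $[m]$. We assume throughout that $k\geq2$. Bars denote row, column, and global averages. After the signals cancel, the memory $\Delta^{(t)}\in\R^{n\times m}$ obeys
\begin{equation}\label{eq:update}
\Delta^{(t)}_{i,j}=(1-\alpha)\Delta^{(t-1)}_{i,j}+\frac{\alpha}{k}\sum_{l\in S^{(t)}}\left(C_{i,l}-\overline C_{\cdot,l}+\overline\Delta^{(t-1)}_{\cdot,l}-\Delta^{(t-1)}_{i,l}\right)
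\end{equation}
for $j\in S^{(t)}$, and its other columns do not change. The column sums of the memory start at $0$ and remain $0$.

Define $C^\circ$ by $C^\circ_{i,j}=C_{i,j}-\overline C_{i,\cdot}-\overline C_{\cdot,j}+\overline{\overline C}$, and let $r$ be its rank. We assume that $r\geq1$; otherwise the memory converges to a point. We call $C$ \dfn{$\varepsilon$-diverse} if every nonzero singular value of $C^\circ$ is at least $\varepsilon\sqrt m$.

Write $C^\circ=LK^\top$, where $L\in\R^{n\times r}$ has orthonormal columns. The matrix $K\in\R^{m\times r}$ has rank $r$ and column sums $0$, and its rows $K_i$ have length at most $2\sqrt n$. Put $\Delta^*_{i,j}=\frac12(\overline C_{i,\cdot}-\overline{\overline C})$, and let
\[\mathcal A=\{\Delta^*+LX^\top:X\in\R^{m\times r}\}.\]
We will use the abbreviations
\[\lambda=1-\alpha,\qquad y=-\alpha/k,\qquad a=\lambda+y,\qquad\kappa=\lambda+ky=1-2\alpha.\]
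Note that $a>0$ and $|\kappa|<\lambda<1$. Let $\one_S$ be the indicator vector of $S$, and let $D_S$ be the corresponding diagonal matrix. Substituting into \eqref{eq:update} shows that $\mathcal A$ is invariant and that the active set $S$ sends $X$ to
\begin{equation}\label{eq:Phi}
\Phi_S(X)=Q_SX-y\one_S\one_S^\top K,\qquad\text{where}\qquad Q_S=I+(\lambda-1)D_S+y\one_S\one_S^\top.
\end{equation}
The symmetric matrix $Q_S$ has eigenvalues $1,\lambda,\kappa$ with multiplicities $m-k,k-1,1$. Hence $\Phi_S$ multiplies volume by $e^{-r\chi}$, where
\[\chi=-(k-1)\log(1-\alpha)-\log|1-2\alpha|\in(0,\infty].\]

In terms of the shifted rows $Z_i=X_i-K_i/(k+1)$, the update reads
\begin{equation}\label{eq:Z}
Z_i\longmapsto aZ_i+y\sum_{j\in S\setminus\{i\}}\left(Z_j-\tfrac{k}{k+1}K_j\right)\qquad(i\in S).
\end{equation}
We have $a+(k-1)|y|=1-2\alpha/k$. Thus the set $\{\max_i|Z_i|\leq k\sqrt n\}$ is invariant. Moreover, the largest row difference between two trajectories never grows, and it shrinks by a factor $1-2\alpha/k$ each time all rows have been activated. It follows that there is a unique probability measure $\pi$ with $\pi=\EE_S[\Phi_S\pi]$, and that it is supported on this compact set. The same contraction applies to any two memories with column sums $0$, so $\pi$ is the limiting law from \cite{CD}, written in the coordinates $X$.

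\begin{theorem}\label{thm:main}
Fix $n\geq2$, $k\geq2$, and $\varepsilon>0$. There is an integer $m_0$ with the following property. If $m\geq m_0$, then $\pi$ is absolutely continuous for every $\varepsilon$-diverse $C\in[0,1]^{n\times m}$ and every $\alpha\in(0,2/3-\varepsilon]$ with $|\alpha-1/2|\geq\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:small}
There is an absolute constant $c_0>0$ such that $\pi$ is absolutely continuous whenever $k\geq2$, $m\geq2k+8$, $r\geq1$, and $0<\alpha\leq c_0/(kr)$.
\end{theorem}

\section{The Information Budget}

The next proposition uses standard arguments. Part (a) is needed in the proofs of both theorems. Part (b) is the conservation law that they imply, and part (c) shows that some restrictions are necessary.

\begin{proposition}\label{prop:info}
Start the memory in its stationary law.
\begin{enumerate}
\item[(a)] If $\alpha\neq1/2$, then $\EE_S[\KL(\Phi_S\pi\,\|\,\pi)]\leq r\chi$.
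\item[(b)] If $\pi$ is absolutely continuous, then for every $t\geq1$,
\[I(\Delta^{(t)};S^{(1)},\ldots,S^{(t)})=tr\chi\quad\text{and}\quad I(\Delta^{(t)};S^{(1)}\mid S^{(2)},\ldots,S^{(t)})=r\chi.\]
\item[(c)] If $r\chi>\log\binom mk$, then $\pi$ is singular.
\end{enumerate}
\end{proposition}

In particular, the system collapses when $|1-2\alpha|\leq\binom mk^{-1/r}$, so a neighborhood of $1/2$ must be excluded from Theorem~\ref{thm:main}. Since $\chi\geq k\alpha$, it also collapses when $\alpha>\log(em/k)/r$. For fixed $k$, the bound in Theorem~\ref{thm:small} is therefore optimal up to a factor of order $\log m$.

\begin{proof}
(a) Let $X\sim\pi$, let $G$ be an independent standard Gaussian matrix, and let $H$ denote differential entropy. Since $Q_S$ has operator norm at most $1$, the matrix $Q_S^{-1}G$ is distributed as $G$ plus an independent Gaussian. Thus, for each $S$ and each $\sigma>0$,
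\[H(\Phi_S(X)+\sigma G)=H(X+\sigma Q_S^{-1}G)-r\chi\geq H(X+\sigma G)-r\chi.\]
For random $S$, the matrix $\Phi_S(X)$ has law $\pi$, so $I(S;\Phi_S(X)+\sigma G)\leq r\chi$. Let $\sigma\to0$ and use the lower semicontinuity of relative entropy.

(c) The support of $\pi$ is compact. It is covered by its $\binom mk^t$ images under compositions of $t$ updates, whose total volume tends to $0$.

(b) By (c), we have $\alpha\neq1/2$. Let $p$ be the density of $\pi$. The first mutual information is the mean of the information density $tr\chi+\log p(X^{(0)})-\log p(X^{(t)})$, which is integrable because the history takes finitely many values. The two logarithms have the same law. If we clip both to $[-M,M]$, then their difference has mean $0$ and does not grow in absolute value. Dominated convergence gives the first identity. The second follows from the chain rule and stationarity.
\end{proof}

\section{Elementary Matrices}

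From now on, we assume that $\alpha\neq1/2$ and $m\geq2k+8$. A \dfn{word} is a product of maps $\Phi_S^{\pm1}$ or of matrices $Q_S^{\pm1}$. We can \dfn{relabel} a word by applying a permutation to all of its sets; this conjugates its linear part by the permutation. A \dfn{root} is a vector $e_i-e_j$ with $i\neq j$. Two roots are orthogonal exactly when their supports are disjoint. For distinct $i,j\in[4]$, let
\[u_i=e_{2i-1}-e_{2i}\qquad\text{and}\qquad E_{ij}(t)=I+\tfrac t2u_iu_j^\top.\]
These matrices satisfy the usual relation $[E_{ij}(s),E_{jl}(t)]=E_{il}(st)$ for distinct $i,j,l$. Our aim in this section is the following result.

\begin{proposition}\label{prop:words}
For each $k\geq2$, there is a continuous nonvanishing function $\theta$ of $\alpha\in(0,2/3)\setminus\{1/2\}$, with $\theta=O(\alpha^2)$ uniformly in $k$ as $\alpha\to0$, such that the following holds. For all $\ell\geq1$ and distinct $i,j\in[4]$, the map
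\[X\longmapsto E_{ij}\big((-\alpha)^\ell\theta^3\big)X\]
is a word in the maps $\Phi_S$ with $S\subseteq[2k+8]$. The word does not depend on $\alpha$, $m$, or $K$, and its length is bounded in terms of $\ell$ alone.
\end{proposition}

\begin{lemma}\label{lem:gadget}
There are a word $h$ of length at most $14$ in the matrices $Q_S$ and roots $u,v,v'$, all supported in $[2k+8]$ and independent of $\alpha$, such that $u$ is orthogonal to $v$ and $v'$ and
\[v^\top hu=0,\qquad u^\top h^{-1}v\neq0,\qquad v^\top hv'\neq0.\]
As $\alpha\to0$, the last two numbers are $O(\alpha^2)$ and $O(1)$, uniformly in $k$.
\end{lemma}

\begin{proof}
Temporarily regard $\lambda$ and $y$ in \eqref{eq:Phi} as independent variables, keeping $a=\lambda+y$ and $\kappa=\lambda+ky$. We use two moves on vectors in $\R^{2k+8}$.

To \dfn{split} an entry $z$, apply $Q_S$, where $S$ consists of its position and $k-1$ positions holding $0$. This produces one entry $az$ and $k-1$ entries $yz$.

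To \dfn{scale} a pair of entries $z,-z$ in positions $P$, choose a set $T$ of $k-2$ other positions whose entries sum to $0$, and a set $P'$ of two further positions holding $0$. Then $(Q_{T\cup P}Q_{T\cup P'}^{-1})^{\pm1}$ multiplies the pair by $\lambda^{\pm1}$ and changes nothing else. We will only scale vectors whose nonzero entries come in at least $k$ opposite pairs, so this move needs at most three auxiliary zeros.

Splitting both entries of a root gives the \dfn{basic vector}, which has one pair $\pm a$ and $k-1$ pairs $\pm y$. From basic vectors, we build $U=h_1u$ and $W=h_2v$. By relabeling $h_1,u$ and $h_2,v$ separately, we may align their entries as we like. In the tables below, aligned entries share a column. All nonzero entries that are not mentioned are aligned with zeros.

\emph{Case $k\geq5$.} Obtain $U$ by scaling one pair $\pm y$ by $\lambda^{-1}$, and let $W$ be basic. Align
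\[\begin{array}{c|ccccc}U&-a&a&-y/\lambda&y/\lambda&0\\ W&-y&0&a&y&-a\end{array}.\]
These columns contribute $y(a-1)$ to $W^\top U$. Each vector has $k-2$ pairs $\pm y$ left. Aligning them with opposite signs contributes $-(2k-4)y^2$. Write $k-5=4i+j$ with $0\leq j\leq3$. Reverse $i$ of these pairs in $W$, and move $j$ other entries among them to unused positions. Their contribution becomes $-(k+1)y^2$. Thus $W^\top U=y(\lambda-1-ky)$, and we have used at most $2k+4$ positions.

\emph{Case $k=4$.} Obtain $U$ by scaling one pair $\pm y$ by $\lambda$ and then splitting both entries of another such pair. Let $W$ be basic. Align
\[\begin{array}{c|cccccc}U&\lambda y&-y^2&-y^2&y&y^2&y^2\\ W&y&y&y&-y&-y&-y\end{array}.\]
Then $W^\top U=y^2(\lambda-1-4y)$, and we have used $14+8-6=16$ positions.

\emph{Case $k=3$.} Obtain $U$ by splitting entries $y,-y$, and obtain $W$ by splitting entries $y,y,-y$. Align
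\[\begin{array}{c|cccccccc}U&ay&-y&-y^2&-y^2&y^2&y^2&a&-a\\ W&y^2&y^2&y^2&y^2&-y^2&-y^2&ay&ay\end{array}.\]
Then $W^\top U=y^3(\lambda-1-3y)$, and we have used $10+12-8=14$ positions.

\emph{Case $k=2$.} Obtain $U$ by splitting $a$ and $y$ and applying $Q_S^2$ to the entry $-y$ and a zero. The last operation turns that zero into $-2ay^2$. Obtain $W$ by splitting all four entries and then scaling one pair $\pm ay$ by $\lambda$. Align
\[\begin{array}{c|ccc}U&ay&ay&-2ay^2\\ W&\lambda ay&-ay&ay\end{array}.\]
Then $W^\top U=a^2y^2(\lambda-1-2y)$, and we have used $7+8-3=12$ positions.

Let $h=h_2^\top h_1$. This is a word of length at most $14$, and $v^\top hu=W^\top U$. Setting $(\lambda,y)=(1,0)$ shows that $v^\top u=0$. For the Minary parameters, we have $\lambda-1-ky=0$, so $v^\top hu=0$.

The substitution $(\lambda,y)\mapsto(1/\lambda,-y/(\lambda\kappa))$ inverts every $Q_S$, so it turns $h$ into $(h^{-1})^\top$. Hence we obtain $u^\top h^{-1}v$ by making this substitution in the formulas for $W^\top U$. For the Minary parameters, the factor $\lambda-1-ky$ becomes
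\[\frac1\lambda-1+\frac{ky}{\lambda\kappa}=-\frac{2\alpha^2}{\lambda\kappa}\neq0.\]
The factor $y$ becomes $-y/(\lambda\kappa)$. The factor $a$, which occurs only when $k=2$, then becomes $a/(\lambda\kappa)$. Both are nonzero.

Finally, in each case there are two positions $p,q$ outside the support of $U$ with $W_p-W_q\in\{a,2a,2a^2\}$. If $U$ is scaled, it has eight zeros at that moment, so we can choose the auxiliary zeros to avoid $p$ and $q$. Then $h_1$ fixes $v'=e_p-e_q$, and $v^\top hv'=W_p-W_q\neq0$. The stated bounds can be read from these formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
For a root $w$, the matrix $\tau_w=I-ww^\top$ is a transposition. Let $\beta=u^\top h^{-1}v$ and $\tau'=h^{-1}\tau_vh$. By Lemma~\ref{lem:gadget}, we have $\tau'u=u$ and $u^\top\tau'=u^\top-\beta v^\top h$. Hence
\[M:=(\tau'\tau_u)^2=(\tau_u+\beta uv^\top h)\tau_u=I+\beta uv^\top h.\]
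Moving the transpositions to the right only relabels the copies of $h^{\pm1}$, and it leaves the factor $(\tau_v\tau_u)^2=I$. So $M$ is a word, and so is
\[M(\tau_{v'}M\tau_{v'})^{-1}=I+\beta(v^\top hv')\,u{v'}^\top.\]
Put $\theta=2\beta v^\top hv'$. After relabeling, we obtain affine words $\Gamma_{ij}$ with linear parts $E_{ij}(\theta)$.

It remains to remove the translation parts. Modulo the matrices with columns in $\mathrm{span}(u_1,u_2)$, both $\Gamma_{12}$ and $\Gamma_{23}$ are translations. Their commutator is therefore $\Gamma'(X)=E_{13}(\theta^2)X+B$, where $B$ has columns in this span. Modulo the matrices with columns in $\R u_1$, the map $\Gamma'$ is translation by $B$, which commutes with $\Gamma_{34}$ because $E_{34}(\theta)B=B$. Hence $\Gamma''=[\Gamma',\Gamma_{34}]$ has the form
\[\Gamma''(X)=E_{14}(\theta^3)X+u_1b^\top\]
for some $b\in\R^r$. Choose $S$ containing $7,8$ and avoiding $1,2$. Then $Q_Su_1=u_1$ and $u_4^\top\Phi_S(X)=\lambda u_4^\top X$. It follows that $\Phi_S^{-1}\Gamma''\Phi_S(\Gamma'')^{-1}$ is multiplication by $E_{14}(-\alpha\theta^3)$. Perform this last step $\ell$ times and relabel.
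\end{proof}

\section{A Criterion for Absolute Continuity}

We now show that it suffices to find a nearly invariant piece of $\pi$.

\begin{proposition}\label{prop:criterion}
There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose there are a probability measure $\pi'\ll\pi$ and a real number $\vartheta$ with $0<|\vartheta|<1$ such that $\norm{E_{ij}(\vartheta)\pi'-\pi'}\leq\varepsilon_0$ for all distinct $i,j\in[3]$. Then $\pi$ is absolutely continuous.
\end{proposition}

Let $\mathcal G$ be the countable group generated by these six matrices. It contains $E_{ij}(t)$ for every $t$ in $\Lambda=\vartheta\Z[\vartheta]$. The point of the next lemma is that its constant does not depend on $\vartheta$.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\varepsilon_1>0$ with the following property. Let $\rho$ be a unitary representation of the discrete group $\mathcal G$, and let $f$ be a unit vector that each of the six generators moves by at most $\varepsilon_1$. Then the closure of
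\[\{t\in\Lambda:\norm{\rho(E_{13}(t))f-f}\leq1/2\}\]
is a neighborhood of $0$ in $\R$.
\end{lemma}

\begin{proof}
All implied constants are absolute. By the commutator relation, $E_{ij}(\vartheta^l)$ moves $f$ by $O(\varepsilon_1)$ for $l\in[3]$.

The matrices $E_{13}(t_1)E_{23}(t_2)$ form a copy of $\Lambda^2$. Its characters are the pairs $(\psi_1,\psi_2)$ of homomorphisms $\Lambda\to\R/\Z$. Let $P$ be the projection-valued measure given by the spectral theorem, and put $N(B)=\norm{P(B)f}$. Then $N^2$ is a probability measure. Conjugation by $E_{12}(q)$ acts on characters by
\[T_q(\psi_1,\psi_2)=(\psi_1,\psi_2+\psi_1(q\,\cdot)),\]
so
\begin{equation}\label{eq:move}
|N(T_q^{-1}B)-N(B)|\leq\norm{\rho(E_{12}(q))f-f}.
\end{equation}

Write $|\cdot|$ for the distance to $0$ in $\R/\Z$, and let $\delta_j=2^{-j-10}$. Let $J_i$ be the least $j\geq1$ with $|\psi_i(\vartheta^j)|\geq\delta_j$, or $\infty$ if there is none. The set $B=\{\min(J_1,J_2)<\infty\}$ is the union of
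\[B_0=\{\min(J_1,J_2)\leq3\},\qquad B_1=B\cap\{4\leq J_1\leq J_2\},\qquad B_2=B\cap\{4\leq J_2\leq J_1\}.\]
Chebyshev's inequality gives $N(B_0)=O(\varepsilon_1)$.

Let $q=n_1\vartheta+n_2\vartheta^2+n_3\vartheta^3$, where the $n_l$ are independent and uniform in $\{0,\ldots,16^l-1\}$. We claim that every character lies in $T_q^{-1}B_1$ with probability at most $1/8$. Since $T_q$ preserves $J_1$, we may assume that $j=J_1$ satisfies $4\leq j<\infty$. If the image of the character lies in $B_1$, then for each $l\in[3]$,
\[\Big|\psi_2(\vartheta^{j-l})+\sum_{i=1}^3n_i\psi_1(\vartheta^{j-l+i})\Big|<\delta_{j-l}.\]
A term with $i<l$ has size at most $16^i\delta_{j-l+i}$. Therefore
\begin{equation}\label{eq:digit}
|b_l+n_l\psi_1(\vartheta^j)|<\delta_j\sum_{i=0}^{l-1}16^i2^{l-i}<16^l\delta_j/4,
\end{equation}
where $b_l$ depends only on the character and the $n_i$ with $i>l$. Doubling an element of $\R/\Z$ of size at most $1/4$ doubles its size. Hence there is an integer $s$ with $0\leq s<4l$ and
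\[|2^s\psi_1(\vartheta^j)|\geq\min\{1/4,\,2^{4l-1}\delta_j\}=16^l\delta_j/2.\]
Two values of $n_l$ that differ only in the binary digit of $2^s$ cannot both satisfy \eqref{eq:digit}. Revealing $n_3,n_2,n_1$ in this order proves the claim.

Since $T_q^{-1}B_1\subseteq B$, the claim gives $\EE[N(T_q^{-1}B_1)^2]\leq N(B)^2/8$. By \eqref{eq:move}, we get $N(B_1)\leq N(B)/\sqrt8+O(\varepsilon_1)$. Using $E_{21}$, we get the same bound for $B_2$. Thus $N(B)\leq N(B)/\sqrt2+O(\varepsilon_1)$, so $N(B)\leq1/8$ if $\varepsilon_1$ is small.

Finally, consider the finite sums $t=\sum_{j\geq j_0}d_j\vartheta^j$ with integers $|d_j|\leq1/|\vartheta|$. By the greedy algorithm, their closure contains $[-|\vartheta|^{j_0},|\vartheta|^{j_0}]$. Outside $B$, we have $|\psi_1(t)|\leq2^{-j_0}/|\vartheta|$. Hence
\[\norm{\rho(E_{13}(t))f-f}\leq2N(B)+7\cdot2^{-j_0}/|\vartheta|,\]
which is at most $1/2$ when $j_0$ is large.
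\end{proof}

The next lemma turns smoothness of a piece of $\pi$ along one flow into smoothness of all of $\pi$.

\begin{lemma}\label{lem:zeroone}
Suppose a nonzero finite measure $\pi_0\ll\pi$ satisfies $\norm{E_{13}(t)\pi_0-\pi_0}\to0$ as $t\to0$. Then $\pi$ is absolutely continuous.
\end{lemma}

Its proof uses the following form of Chow's theorem.

\begin{theorem}[\cite{Krener}]\label{thm:Chow}
Suppose $Y_1,\ldots,Y_p$ generate the Lie algebra of a connected Lie group $H$ of dimension $d$. For every $\delta>0$, the set of products $e^{t_1Y_{i_1}}\cdots e^{t_dY_{i_d}}$ with all $|t_j|<\delta$ has nonempty interior in $H$. Consequently, the products of $2d$ such factors contain a neighborhood of the identity.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:zeroone}]
For a linear space $V$ of affine vector fields on $\R^{m\times r}$, let $\mathcal M_V$ be the set of finite signed measures $\nu$ such that $\norm{e^{tY}\nu-\nu}\to0$ as $t\to0$ for every $Y\in V$. This is a norm-closed linear space. It is preserved under multiplication by compactly supported continuous functions. By approximation, it therefore contains every finite measure that is absolutely continuous with respect to one of its members. Hence each finite measure $\nu$ is uniquely the sum of a measure $\nu^V\in\mathcal M_V$ and a measure singular to all of $\mathcal M_V$. The map $\nu\mapsto\nu^V$ is linear and equivariant under affine bijections, so
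\begin{equation}\label{eq:harmonic}
\pi^V=\EE_S\left[\Phi_S\big(\pi^{\Ad(\Phi_S)^{-1}V}\big)\right].
\end{equation}
Applying Theorem~\ref{thm:Chow} to the group generated by the flows of $V$ and $V'$, together with the triangle inequality, gives $\mathcal M_V\cap\mathcal M_{V'}=\mathcal M_{V+V'}$.

Among the spaces $V$ with $\pi^V\neq0$, consider those of the largest dimension. By the last identity, their measures $\pi^V$ are mutually singular, so their masses sum to at most $1$. The largest mass is therefore attained on a finite nonempty set $\mathcal V$ of spaces. By \eqref{eq:harmonic}, every $\Ad(\Phi_S)$ permutes $\mathcal V$, and $\sum_{V\in\mathcal V}\pi^V$ is stationary. This sum must be a positive multiple of $\pi$. Hence there is a space $V\in\mathcal V$ such that $\pi_0$ and $\pi^V$ are not mutually singular. Write $Y_{u,v}$ for the field $X\mapsto uv^\top X$. The maximality of $\dim V$ forces $Y_{u_1,u_3}\in V$.

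For some $N\geq1$, the space $V$ is invariant under $\Ad(\Phi_S^{\pm N})$ for all $S$. We have
\[\Phi_S^N(X)=X+b_1D_SX+b_2\one_S\one_S^\top X+b_3\one_S\one_S^\top K,\]
where $b_1=\lambda^N-1$, $b_2=(\kappa^N-\lambda^N)/k$, and $b_3=(1-\kappa^N)/(2k)$ are all nonzero.

Suppose that $u$, $v=e_i-e_j$, and $w=e_p-e_q$ are roots with disjoint supports and that $Y_{u,v}\in V$. Let $T$ be a set of $k-2$ indices outside these supports. If $S$ avoids the support of $u$, then $\Ad(\Phi_S^{-N})Y_{u,v}$ is the field $uv^\top\Phi_S^N(X)$. Subtracting the fields for $S=T\cup\{i,p\}$ and $S=T\cup\{i,q\}$ shows that $V$ contains $uw^\top(b_2X+b_3K)$. Applying $\Ad(\Phi_S^{-N})-1$ to this field, with $S=T\cup\{p,q\}$, gives $b_1b_2Y_{u,w}$. Thus $V$ contains $Y_{u,w}$ and the constant field $uw^\top K$. Similarly, if $S$ avoids the support of $v$, then $\Ad(\Phi_S^N)Y_{u,v}=Y_{Q_S^Nu,v}$. The same subtraction, now with $i$ in the support of $u$, shows that $Y_{w,v}\in V$.

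We may therefore replace either root in $Y_{u,v}$ by any root disjoint from both. Since $m\geq12$, we can reach every pair of disjoint roots by passing through a pair disjoint from the initial and final ones. So for each root $w$, the space $\{x\in\R^m:xw^\top K\in V\}$ contains a root. This space is invariant under every $Q_S^N$, so the same subtraction shows that it contains all roots. It then contains $b_1e_i+b_2\one_S$ for $i\in S$, whose coordinate sum is $\kappa^N-1\neq0$. Hence it is all of $\R^m$. The vectors $w^\top K$ span $\R^r$, so $V$ contains the space $V_0$ of all constant fields.

Thus $\pi^{V_0}\neq0$. This measure is stationary by \eqref{eq:harmonic}, so $\pi\in\mathcal M_{V_0}$. The convolutions of $\pi$ with an approximate identity then converge to $\pi$ in norm, so $\pi$ is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $\varepsilon_0=\varepsilon_1^2$. Let $\omega$ be a convex combination, with positive weights, of all the measures $\gamma\pi'$ for $\gamma\in\mathcal G$. Then $\omega$ is quasi-invariant. Let $\rho$ be the Koopman representation on $L^2(\omega)$, and let $f=\sqrt{d\pi'/d\omega}$. Since $\rho(\gamma)f=\sqrt{d(\gamma\pi')/d\omega}$, we have
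\[\norm{\rho(\gamma)f-f}^2\leq\norm{\gamma\pi'-\pi'}\leq2\norm{\rho(\gamma)f-f}.\]
The function $t\mapsto\norm{E_{13}(t)\pi'-\pi'}$ is lower semicontinuous on $\R$. By Lemma~\ref{lem:rigid}, it is at most $1$ on an interval $[0,t_0]$ with $t_0>0$. The average $\pi''=t_0^{-1}\int_0^{t_0}E_{13}(t)\pi'\,dt$ is norm-continuous under the flow, and $\norm{\pi''-\pi'}\leq1$. The minimum $\pi_0=\pi'\wedge\pi''$ is thus nonzero. Since $\pi_0\ll\pi''$, it is also norm-continuous under the flow, as noted in the preceding proof. Now apply Lemma~\ref{lem:zeroone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $\ell=1$ in Proposition~\ref{prop:words}. If $c_0$ is small, then $\vartheta=-\alpha\theta^3$ satisfies $0<|\vartheta|<1$, and $r\chi\leq3c_0$. Proposition~\ref{prop:info}(a) and Pinsker's inequality give $\EE_S\norm{\Phi_S\pi-\pi}\leq\sqrt{6c_0}$. Relabel the six words for $E_{ij}(\vartheta)$ by a uniformly random permutation of $[m]$. Each of their boundedly many letters becomes uniformly random. Hence, for some permutation, all six words move $\pi$ by $O(\sqrt{c_0})$. Renumber the dimensions accordingly, and apply Proposition~\ref{prop:criterion} with $\pi'=\pi$.
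\end{proof}

\section{Many Semantic Dimensions}\label{sec:large}

We now prove Theorem~\ref{thm:main}. Suppose that it fails, and take a sequence of counterexamples with $m\to\infty$. All limits in this section are along this sequence unless stated otherwise, and we suppress its index. By Theorem~\ref{thm:small}, the step sizes exceed $c_0/(kn)$. After passing to a subsequence, we may assume that
\begin{itemize}
\item the rank $r$ is constant;
\item the step sizes converge to a number $\alpha_\infty\in(0,2/3)\setminus\{1/2\}$;
\item the empirical distribution of the rows of $K$ converges to a compactly supported law $\zeta$.
\end{itemize}
The law $\zeta$ is centered. Its covariance is positive definite because $K^\top K\succeq\varepsilon^2mI$.

\subsection{The Mean-Field Law} In this subsection, $a$, $y$, and $\kappa$ are evaluated at $\alpha_\infty$. Consider the distributional equation
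\begin{equation}\label{eq:fixed}
z\overset{d}{=}az_0+y\sum_{l=1}^{k-1}\left(z_l-\tfrac{k}{k+1}c_l\right),
\end{equation}
where the $z_l$ are copies of $z$, the $c_l$ have law $\zeta$, and all are independent. The right side contracts the Wasserstein distance $W_\infty$ by the factor $1-2\alpha_\infty/k$. Iterating it from $z=0$ therefore produces a compactly supported solution $\nu$.

\begin{lemma}\label{lem:chaos}
Fix $j$. For any choice of distinct indices $i_1,\ldots,i_j\in[m]$, the law of $(Z_{i_1},\ldots,Z_{i_j})$ under $\pi$ converges weakly to $\nu^{\otimes j}$, uniformly in that choice.
\end{lemma}

\begin{proof}
Follow the stationary process backward in time. Expand each of the $j$ rows at its most recent activation using \eqref{eq:Z}, and repeat this for the resulting rows up to a fixed depth $D$. Replacing the rows at depth $D$ by $0$ causes an error of at most $k\sqrt n(1-2\alpha/k)^D$.

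There are at most $jk^D$ expansions. At each stage, the next relevant active set is uniform among the sets that meet the indices awaiting expansion. With probability $1-O_{j,k,D}(1/m)$, it consists of one such index and $k-1$ uniformly chosen indices that have not appeared before. Only the rows of $K$ at these new indices enter \eqref{eq:Z}, and these rows are asymptotically independent with law $\zeta$. So the truncated values converge to $j$ independent copies of the $D$-th iterate of \eqref{eq:fixed}. Now let $D\to\infty$.
\end{proof}

Fix a point $c$ in the support of $\zeta$, and put $z_c=c/2-c/(k+1)$.

\begin{lemma}\label{lem:positive}
The law $\nu$ has a continuous density $g$, and $g(z_c)>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:fixed}, the covariance of $\nu$ is positive definite, so $|\widehat\nu(\xi)|<1$ on some punctured ball $0<|\xi|\leq\delta$. Also,
\[|\widehat\nu(\xi)|\leq|\widehat\nu(a\xi)|\,|\widehat\nu(y\xi)|.\]
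Choose $s>0$ with $a^s+|y|^s\geq1$. For some $b>0$, the bound $|\widehat\nu(\xi)|\leq\exp(-b|\xi|^s)$ holds on the annulus $\min(a,|y|)\delta\leq|\xi|\leq\delta$. The displayed inequality extends it inductively to all larger $|\xi|$. Thus $\widehat\nu$ is integrable, and $g$ exists.

Consider the nonempty open set $O=\{x:g(z_c+x)>0\}$. The right side of \eqref{eq:fixed} equals $z_c$ when all $z_l=z_c$ and all $c_l=c$. Since $c$ is in the support of $\zeta$, it follows that
\[ax_0+y(x_1+\cdots+x_{k-1})\in O\qquad\text{whenever }x_0,\ldots,x_{k-1}\in O.\]
Because $O$ is open, it is enough that one argument lies in $O$ and the others lie in its closure. Taking equal arguments gives $\kappa O\subseteq O$, so $0$ lies in this closure. Hence $ax_0+yx_1\in O$ whenever $x_0,x_1\in O\cup\{0\}$ and at least one of them is in $O$.

Iterate this operation on a binary tree of depth $N\geq3$. There are $N$ leaves of weight $a^{N-1}y$ and at least $N$ leaves of weight $a^{N-2}y^2$. Therefore
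\[a^{N-2}y\,(n_1ax+n_2yx')\in O\qquad\text{for all }x,x'\in O\text{ and }n_1,n_2\in[N].\]
Fix $x\in O$, and choose $n_1,n_2$ so that $t=n_1a/(n_2|y|)$ is close enough to $1$ that $x'=tx\in O$. Since $y<0$, we conclude that $0\in O$.
\end{proof}

\subsection{Saturation of the Information Budget} For $A\subseteq[m]$, let $G_A(X)=\prod_{i\in A}g(Z_i)$. For $\eta>0$, let
\[\psi_S^\eta=\frac{e^{r\chi}\,G_S\circ\Phi_S^{-1}+\eta}{G_S+\eta}.\]
If the rows $Z_i$ were exactly independent with density $g$, then $\psi_S^0$ would be the density of $\Phi_S\pi$ with respect to $\pi$. The next lemma says that this is approximately true for the actual law of all $m$ rows, in total variation.

\begin{lemma}\label{lem:saturation}
There are positive numbers $\eta_m\to0$ such that $\EE_S\norm{\Phi_S\pi-\psi_S^{\eta_m}\pi}\to0$.
\end{lemma}

\begin{proof}
Let $p_S=d(\Phi_S\pi)/d\pi$. The inequality $(\sqrt p-\sqrt q)^2\leq p\log(p/q)-p+q$ and Proposition~\ref{prop:info}(a) give
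\begin{equation}\label{eq:deficit}
\EE_S\int\Big(\sqrt{p_S}-\sqrt{\psi_S^\eta}\Big)^2d\pi\leq r\chi-\EE_S\int\log(\psi_S^\eta\circ\Phi_S)\,d\pi+\EE_S\int\psi_S^\eta\,d\pi-1.
\end{equation}
For fixed $\eta$, the two integrands on the right are bounded continuous functions of $\alpha$ and $(Z_i,K_i)_{i\in S}$. By Lemma~\ref{lem:chaos}, these pairs converge in law to $(z_i,c_i)_{i\in[k]}$, where $z_i\sim\nu$ and $c_i\sim\zeta$ are all independent. Let $z'_1,\ldots,z'_k$ be the result of applying the limiting update \eqref{eq:Z} to them. By \eqref{eq:fixed}, each $z'_i$ has law $\nu$.

The first average on the right of \eqref{eq:deficit} converges to
\[\EE\log\Big(e^{r\chi_\infty}\prod_ig(z_i)+\eta\Big)-\EE\log\Big(\prod_ig(z'_i)+\eta\Big),\]
where $\chi_\infty$ is the value of $\chi$ at $\alpha_\infty$. Since $g$ is bounded and compactly supported, $g\log g$ is integrable. By monotone convergence, the displayed quantity tends to $r\chi_\infty$ as $\eta\downarrow0$.

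The second average converges to an average of integrals $\int G\,(G'+\eta)/(G+\eta)$, where $G=g^{\otimes k}$ and $G'$ is a probability density. Each such integral is at most $1+\eta\,\mathrm{vol}(\mathrm{supp}\,G)$.

Thus the left side of \eqref{eq:deficit} tends to $0$ if $\eta=\eta_m\to0$ sufficiently slowly. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A Nearly Invariant Piece} The words from Proposition~\ref{prop:words} contain inverse updates, which can leave the support of $\pi$. We avoid this by working on a block of dimensions with almost equal competencies, near a point that all updates in the block almost fix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each neighborhood of $c$ contains a proportion of the rows of $K$ that is eventually bounded away from $0$. Choose $2k+8$ of these rows at random, apply Lemma~\ref{lem:saturation}, and let the neighborhood shrink slowly. After renumbering the dimensions, we find that the block $A=[2k+8]$ satisfies
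\begin{equation}\label{eq:block}
K_i\to c\ \text{ for all }i\in A,\qquad\norm{\Phi_S\pi-\psi_S^{\eta_m}\pi}\to0\ \text{ for all $k$-element }S\subseteq A.
\end{equation}

Write $X_A$ for the rows of $X$ indexed by $A$, and let $x_*\in\R^{A\times r}$ have all rows equal to $c/2$. For $S\subseteq A$, the map $\Phi_S$ involves only $X_A$, and it converges to
\[\Phi_S^\infty(x)=x_*+Q_S^\infty(x-x_*),\]
where $Q_S^\infty$ is $Q_S$ evaluated at $\alpha_\infty$. Let $\Omega$ be the open set of $x\in\R^{A\times r}$ such that $g(x_i-c/(k+1))>0$ for all $i\in A$. By Lemma~\ref{lem:positive}, we have $x_*\in\Omega$.

For $\varphi\in C_c(\Omega)$ and large $m$, define the signed measure
\[\pi[\varphi]=\frac{\varphi(X_A)}{G_A(X)}\,\pi.\]
Lemma~\ref{lem:chaos} gives
\begin{equation}\label{eq:isometry}
\norm{\pi[\varphi]}\to\int|\varphi(x)|\,dx.
\end{equation}
Let $\varphi'=e^{r\chi_\infty}\varphi\circ(\Phi_S^\infty)^{-1}$ be the image of the density $\varphi$ under $\Phi_S^\infty$. We claim that if both $\varphi$ and $\varphi'$ lie in $C_c(\Omega)$, then
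\begin{equation}\label{eq:intertwine}
\norm{\Phi_S\pi[\varphi]-\pi[\varphi']}=\norm{\pi[\varphi]-\Phi_S^{-1}\pi[\varphi']}\to0.
\end{equation}
Indeed, $\Phi_S\pi[\varphi]$ is the measure $\Phi_S\pi$ multiplied by the uniformly bounded function $F=(\varphi/G_A)\circ\Phi_S^{-1}$. By \eqref{eq:block}, it differs from $F\psi_S^{\eta_m}\pi$ by $o(1)$ in norm. On the support of $F$, both $G_A$ and $G_A\circ\Phi_S^{-1}$ are bounded away from $0$. Hence $\psi_S^{\eta_m}=e^{r\chi}(G_A\circ\Phi_S^{-1})/G_A+o(1)$ uniformly there. Thus $F\psi_S^{\eta_m}=\varphi'/G_A+o(1)$ uniformly, which proves the claim.

Fix a compactly supported continuous probability density $\varphi_0$ on $\R^{A\times r}$. Choose $\ell$ so large that $\vartheta_\infty=(-\alpha_\infty)^\ell\theta(\alpha_\infty)^3$ satisfies $|\vartheta_\infty|<1$ and
\begin{equation}\label{eq:bump}
\int|\varphi_0(E_{ij}(-\vartheta_\infty)x)-\varphi_0(x)|\,dx<\varepsilon_0\qquad\text{for all distinct }i,j\in[3].
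\end{equation}
This fixes six words from Proposition~\ref{prop:words}. They equal $E_{ij}(\vartheta)$, where $\vartheta=(-\alpha)^\ell\theta^3\to\vartheta_\infty$. When evaluated on the maps $\Phi_S^\infty$, they equal $x\mapsto x_*+E_{ij}(\vartheta_\infty)(x-x_*)$.

Let $\varphi$ be the image of the density $\varphi_0$ under $x\mapsto x_*+\delta x$. All the maps $\Phi_S^\infty$ fix $x_*$. So if $\delta>0$ is small enough, the support of $\varphi$ stays inside $\Omega$ while any of the six limiting words is applied letter by letter. Apply \eqref{eq:intertwine} at each letter, and then apply \eqref{eq:isometry}. Since linear maps commute with dilations, we find that $\norm{E_{ij}(\vartheta)\pi[\varphi]-\pi[\varphi]}$ converges to the left side of \eqref{eq:bump}. Also, $\norm{\pi[\varphi]}\to1$.

For large $m$, the probability measure $\pi'=\pi[\varphi]/\norm{\pi[\varphi]}$ therefore satisfies the hypotheses of Proposition~\ref{prop:criterion}. Hence $\pi$ is absolutely continuous, contrary to our choice of the sequence.
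\end{proof}

\section{Worked Example}

Consider the Specialist, Generalist, and Anti-Specialist of \cite{CD}, with $k=3$ and $\alpha=0.02$, and repeat their six columns of competencies $m/6$ times. The rows of $C^\circ$ are $w,0,-w$, where $w$ repeats the pattern
\[(0.45,\ 0.40,\ 0.35,\ -0.35,\ -0.40,\ -0.45).\]
So $r=1$, and the nonzero singular value is $\sqrt{0.97m/3}>\frac12\sqrt m$. By Theorem~\ref{thm:main}, the stationary memory has a density on the $m$-dimensional space $\mathcal A$ once $m$ is large. By Proposition~\ref{prop:info}(b), it then holds exactly
\[\chi=-2\log0.98-\log0.96\approx0.0812\]
nats about each past active set, given the later ones.

The Sole Expert example of \cite{CD} also has $r=1$, but its singular value stays bounded as $m$ grows. Theorem~\ref{thm:main} does not cover it. Theorem~\ref{thm:small} covers it for all $m\geq14$ and $\alpha\leq c_0/3$.

\section{Limitations}

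The proof of Theorem~\ref{thm:main} uses compactness and gives no value for $m_0$, and the constant $c_0$ supplied by our argument is very small. In particular, we do not settle the simulation in \cite{CD} with $m=19$ and $\alpha=0.02$. We do not know whether the diversity hypothesis or the margin below $2/3$ can be removed from Theorem~\ref{thm:main}, and we prove nothing about the smoothness of the density. Our results concern uncertainty and information; they do not decide whether Minary should be called autopoietic.

\section{Conclusion}

Signal cancellation leaves the Minary memory with only discrete randomness. Even so, when $k\geq2$, a sufficiently large diverse system has an absolutely continuous stationary law at any given step size in $(0,2/3)$ other than $1/2$. Such a system retains exactly $r\chi$ nats about each past activation, given the later ones. This gives a precise and provable form to the claim that Minary preserves uncertainty and information.

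\end{document}
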